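# Optimal E-Values for Exponential Families: Low Leverage Makes Every Product Alternative Nearly Simple

Claude

*Autonomous unpublished manuscript*

**Abstract.** The e-power of an e-variable for an exponential family null is at most the Kullback–Leibler divergence $D$ from the alternative to the family. This bound is known to be attained under an ordering of covariance matrices. We show that it is nearly attained without any such ordering. Consider $n$ independent observations with bounded sufficient statistics, and any product alternative with $D<\infty$ whose mean for the sufficient statistic is matched by a member of the null. Let $h$ be the largest leverage of an observation at that member. If $h\log n\log\log n$ is below an absolute constant, then an exactly valid e-variable has e-power at least $(1-Ch\log n)D$. For i.i.d. data, the nuisance parameters cost a bounded number of observations, uniformly over sample sizes and over all alternatives with a given mean. The result applies to logistic regression with any fixed design of low leverage. With extra logarithmic factors, it extends to canonical generalized linear models whose natural parameters lie in a compact interval. No model-X assumption is needed. Examples show that a relative loss of order $h$ can be unavoidable, and that almost all e-power can be lost when $h$ is of order $1/\log n$. The proof replaces conditioning on the sufficient statistic by a coupling that preserves it only in conditional expectation.

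## 1 Introduction

How much evidence is lost because a null hypothesis has unknown parameters? For an exponential family null, Grünwald, Lardy, Hao, Bar-Lev and de Jong (2024) identified a situation in which nothing is lost. In their *simple case*, the likelihood ratio between the alternative and the nearest member of the null is an e-variable for the whole null. Their sufficient condition requires the covariance of the sufficient statistic under the null to dominate its covariance under every exponential tilt of the alternative, at matching means.

They ask what can be achieved when this condition fails, and whether anything similar holds for generalized linear models without a model-X assumption. We address both questions with one finite-sample inequality. It says that the e-power of the simple case is available up to a factor close to one, provided no single observation has high leverage.

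### 1.1 E-variables

An *e-variable* for a set of distributions $\mathcal P$ is a statistic $S\ge0$ whose expectation is at most one under every member of $\mathcal P$. Its *e-power* against $Q$ is $\mathbb E_Q\log S$. We write $G$ for the supremum of the e-power over all e-variables. This supremum is attained by the growth-rate optimal (GRO) e-variable, which is given by a reverse information projection (Li, 1999; Grünwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025).

The constant $1$ is an e-variable. Together with Jensen's inequality, this gives, for every mixture $\bar P$ of members of $\mathcal P$,
$$
0\le G\le D(Q\|\bar P). \tag{1.1}
$$
In particular $G\le D:=\inf_{P\in\mathcal P}D(Q\|P)$. In the simple case, $G=D$.

### 1.2 Main Result and Overview

Suppose the observations are independent under both hypotheses and their sufficient statistics are bounded. The *leverage* $h$, defined in (1.2) below, measures how far one observation can move the standardized sufficient statistic. In a balanced regression with $d$ nuisance parameters it is of order $d/n$. Theorem 1 states that
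$$
(1-Ch\log n)\,D\le G\le D\qquad\text{whenever } h\log n\log\log n\le c,
$$
with absolute constants $c,C$. The logarithm in the loss disappears when the alternative does not inflate the covariance too much. For i.i.d. data with divergence $D_1$ per observation, we obtain
$$
(n-n_0)D_1\le G\le nD_1\qquad\text{for all }n,
$$
where $n_0$ depends on the alternative only through its mean.

The loss is *proportional to $D$*, and this separates the result from earlier guarantees. Hao and Grünwald (2026) expand the e-power of several e-variables as $n\to\infty$, for a fixed family and a fixed alternative. Ram and Ramdas (2026) determine the limiting growth rate for general nulls. Such results leave open what happens when $D$ is small compared with $d$. That regime matters in practice, since tests at conventional levels operate with $D$ of constant order.

The two standard general constructions do not cover this regime. Universal inference (Wasserman, Ramdas and Balakrishnan, 2020) loses about $d/2$ nats even when the alternative is very close to the null. Conditioning on the sufficient statistic can lose everything, because in logistic regression with generic covariates that statistic determines the data. Barber and Janson (2022) avoid this degeneracy by conditioning approximately, at the price of approximate validity.

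The closest precedent we know is the Gaussian location null. There the entropy power inequality (Stam, 1959; see also Barron, 1986) implies that conditioning retains e-power at least $(n-1)D_1$ against every i.i.d. alternative. Our i.i.d. result is an analogue for arbitrary families with a bounded sufficient statistic.

Section 2 shows how to turn a martingale coupling into an e-variable. Section 3 states the main theorem, and Section 4 gives applications and limits. Section 5 contains the proof, and Section 6 concludes.

### 1.3 Formal Setting

The data are $U=(U_1,\dots,U_n)$, with coordinates in standard Borel spaces. Let $P=\bigotimes_iP_i$, let $t_i$ be bounded measurable maps into $\mathbb R^d$ with $d\ge1$, and put $T(U)=\sum_it_i(U_i)$. The null is
$$
\mathcal P=\{P_\beta:\beta\in\mathbb R^d\},\qquad \frac{dP_\beta}{dP}=e^{\beta\cdot T-\psi(\beta)}.
$$
The alternative is a product distribution $Q=\bigotimes_iQ_i$ with $D(Q\|P)<\infty$. We assume that some member of the null gives $T$ the same mean as $Q$ does, and we take that member as the carrier $P$. Thus $\mathbb E_QT=\mathbb E_PT$, and $D=D(Q\|P)$.

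Let $\Sigma_p$ and $\Sigma_q$ be the covariance matrices of $T$ under $P$ and $Q$. After removing redundant coordinates, $\Sigma_p$ is nonsingular. The leverage is
$$
h=\max_i\ \operatorname*{ess\,sup}_{P_i}\ (t_i-\mathbb E_Pt_i)^\top\Sigma_p^{-1}(t_i-\mathbb E_Pt_i). \tag{1.2}
$$
It is evaluated at the single distribution $P$, whereas validity is required over all of $\mathcal P$.

## 2 E-Variables from Martingale Couplings

A *martingale coupling* from $Q$ to $R$ is a pair $U\sim Q$, $U'\sim R$ such that
$$
\mathbb E[T(U')\mid U]=T(U). \tag{2.1}
$$

**Proposition 1.** *Suppose (2.1) holds and $D(R\|P)<\infty$. Let $f=dQ/dP$ and $r=dR/dP$. Then*
$$
S(U)=f(U)\exp\big(-\mathbb E[\log r(U')\mid U]\big),
$$
*with $S=0$ where $f=0$, is an e-variable for $\mathcal P$. Its e-power is $D-D(R\|P)$.*

*Proof.* The variable $\log r(U')$ is integrable with mean $D(R\|P)$, which gives the e-power. By (2.1) and conditional Jensen,
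$$
\mathbb E_{P_\beta}S=\mathbb E_Q\exp\mathbb E\big[\beta\cdot T(U')-\psi(\beta)-\log r(U')\mid U\big]
\le\mathbb E_R\frac{e^{\beta\cdot T-\psi(\beta)}}{r}=P_\beta(r>0)\le1.\qquad\square
$$

Thus $S$ is the simple likelihood ratio times a correction. Drawing $U'$ from $P$ conditionally on $T(U')=T(U)$ recovers the conditional e-variable. Condition (2.1) allows much more freedom: $U'$ can differ from $U$ even when $T$ is one-to-one.

## 3 Existence of Nearly Simple E-Variables (Main Result)

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. In the setting of Section 1.3, let $n\ge16$ and suppose that $h\log n\log\log n\le c$.*

1. *There is a martingale coupling from $Q$ to some $R$ with $D(R\|P)\le Ch\log n\cdot D$. Consequently,*
$$G\ge(1-Ch\log n)D.$$
2. *If also $\Sigma_q\preceq\kappa\Sigma_p$ for some $\kappa\ge1$ with $\kappa h\log n\le c$, then $R$ can be chosen with $D(R\|P)\le ChD$. Consequently,*
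$$G\ge(1-Ch)D.$$

Part 1 needs no bound on the likelihood ratio or on $\Sigma_q$, and $D$ may be arbitrarily small or large. Part 2 compares covariances only at the matched mean, and only up to a factor $\kappa$.

The coupling also gives an inequality for convex functions $u$ on $\mathbb R^d$. By Jensen's inequality, $\mathbb E_Qu(T)\le\mathbb E_Ru(T)$, so under the hypotheses of part 1,
$$
\mathbb E_Qu(T)\le\log\mathbb E_Pe^{u(T)}+Ch\log n\cdot D(Q\|P).
$$
This is the Donsker–Varadhan inequality with the coefficient of the divergence reduced from $1$ to $Ch\log n$.

### 3.1 A Simplifying Situation: Identically Distributed Data

Suppose that $P_i=P_1$, $Q_i=Q_1$ and $t_i=t$ for all $i$. Write $D_1=D(Q_1\|P_1)$, and let $G_n$ be the optimal e-power for $n$ observations. Let $M\ge d$ be the value of (1.2) for a single observation, so that $h=M/n$. Put $\bar M=M+16$.

**Corollary 1.** *There is an absolute constant $C$ such that, for every $n$ and every $Q_1$ with $\mathbb E_{Q_1}t=\mathbb E_{P_1}t$ and $D_1<\infty$,*
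$$
(n-n_0)D_1\le G_n\le nD_1,\qquad n_0=CM\log\bar M\log\log\bar M.
$$
*If $n\ge CM^2\log\bar M$, then $G_n\ge(n-CM)D_1$.*

*Proof.* Boundedness gives $\Sigma_q\preceq M\Sigma_p$. For a large absolute constant $C_1$, part 2 of Theorem 1 therefore applies once $n\ge n_1:=C_1M^2\log\bar M$, and the loss is at most $CMD_1$. If $C_1M\log\bar M\log\log\bar M\le n<n_1$, then part 1 bounds the loss by $CM\log n_1\cdot D_1$. For smaller $n$, use $G_n\ge0$. $\square$

Multiplying these e-variables over blocks of length $\lceil n_0/\epsilon\rceil$ gives a test supermartingale in the block filtration. Its growth rate is at least $(1-\epsilon)D_1$ per observation. It stays valid if the nuisance parameter changes between blocks, and the block length does not depend on the effect size.

## 4 Examples

### 4.1 Log-Linear Models

Corollary 1 covers every exponential family on a finite set, with $M\le1/\min_uP_1(u)$. The value of $M$ can be far smaller than this. If the null is an Ising model with $d$ unknown fields and couplings, and $P_1$ is uniform, then $M=d$. Thus of order $d\log d\log\log d$ observations suffice to retain half of the simple e-power against every alternative that projects to $P_1$.

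### 4.2 Logistic Regression

Let $Y_1,\dots,Y_n$ be independent bits. Under the null their log-odds are $o_i+\beta\cdot z_i$, with fixed offsets $o_i$ and a fixed design $z_1,\dots,z_n$ spanning $\mathbb R^d$. Under the alternative they have arbitrary success probabilities $q_i\in(0,1)$. Let $p_i$ be the null probabilities that solve $\sum_i(q_i-p_i)z_i=0$.

**Corollary 2.** *Theorem 1 holds for this problem with*
$$
h=\max_i z_i^\top\Big(\sum_jp_j(1-p_j)z_jz_j^\top\Big)^{-1}z_i,\qquad
\kappa=\max\Big\{1,\max_i\frac{q_i(1-q_i)}{p_i(1-p_i)}\Big\}.
$$

*Proof.* Take $t_i=Y_iz_i$. The displayed $h$ is an upper bound on (1.2), and $\Sigma_q\preceq\kappa\Sigma_p$. $\square$

For instance, suppose the $p_i$ stay away from $0$ and $1$ and the hat values of the design are $O(d/n)$. Then $G\ge(1-O(d/n))D$ for $d$ up to a small constant times $n/(\log n\log\log n)$. The covariates have no assumed distribution, in contrast to the model-X approach of Grünwald, Henzi and Lardy (2024).

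### 4.3 Generalized Linear Models

Unbounded responses, such as Poisson or gamma variables with known shape, can be handled by truncation. Fix a nondegenerate one-dimensional natural exponential family and a compact interval $K$ in the interior of its natural parameter space. Under the null, the independent responses $Y_i$ have natural parameters $o_i+\beta\cdot z_i$, with a design spanning $\mathbb R^d$. Let $H=\max_iz_i^\top(\sum_jz_jz_j^\top)^{-1}z_i$.

**Corollary 3.** *Suppose that under $Q$ the $Y_i$ are independent members of the family with natural parameters in $K$. Suppose also that the null distribution matching $\mathbb E_Q\sum_iY_iz_i$ has its natural parameters in $K$. There are constants $c_K,C_K>0$, depending only on $K$ and the family, such that for $n\ge16$,*
$$
H\log^3n\log\log n\le c_K\quad\Longrightarrow\quad G\ge(1-C_KH\log^2n)D.
$$

The proof is in Appendix A. Validity holds for every $\beta$, including those whose natural parameters fall outside $K$.

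### 4.4 Limits of the Theorem

**Proposition 2.**

1. *For every $d$ there is an i.i.d. problem with $M=2d$, $\Sigma_q=2\Sigma_p$ and $D_1>0$ such that $G_n\le(n-M/50)D_1$ for all $n\ge d$.*
2. *For every $\epsilon>0$ there are logistic regression problems with arbitrarily large $n$ such that $h\log n\le2$, $\Sigma_q\preceq\Sigma_p$, $D>0$ and $G\le\epsilon D$.*
3. *For the i.i.d. Poisson null and every fixed $n$, the infimum of $G_n/(nD_1)$ over alternatives with mean one and $0<D_1<\infty$ is zero.*

The proof is also in Appendix A. Part 1 shows that the losses $Ch$ in Theorem 1 and $CM$ in Corollary 1 have the right worst-case order. Part 2 shows that the leverage condition is sharp up to the factor $\log\log n$. Part 3 shows that boundedness cannot simply be dropped if all alternatives are to be covered.

## 5 Proof of Theorem 1

By Proposition 1, it suffices to construct the coupling. The idea is to replace each $U_i$ by a coupled draw from $P_i$. This moves the conditional mean of the standardized $T$ by a vector whose expected squared length is of order $hD$. We undo the move by biasing fair signs hidden in the observations, and the cost in divergence is again the squared length.

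There are two difficulties. A bias cannot exceed one, so the move must not concentrate in any direction. Also, (2.1) must hold exactly, and every error must be proportional to $D$, however small $D$ is.

Several ingredients have familiar sources. Step 1 uses the type of estimate behind the transport inequality of Marton (1996). Step 2 is inspired by the self-balancing walk of Alweiss, Liu and Sawhney (2021). Step 3 resembles the randomized Kaczmarz method (Strohmer and Vershynin, 2009).

**Conventions.** After an affine change, $\mathbb E_Pt_i=0$, $\Sigma_p=I$ and $|t_i|\le\sqrt h$. Taking traces gives $1\le d\le nh$. Put $f_i=dQ_i/dP_i$ and $D_i=D(Q_i\|P_i)$. Define
$$
c_0=10^{-3},\quad C_0=\max\{4,\sup_{j\ge1}j^2(1-c_0)^{j-1}\},\quad \ell=B\log n,\quad J=\lceil c_0^{-1}\log\ell\rceil.
$$
Let $\delta=4C_0^2\ell h$ for part 1, and $\delta=0$ for part 2.

The symbols $\lesssim$ and $\asymp$ hide absolute constants that do not depend on $B$. The letter $\eta$ denotes quantities bounded by $Cn^Ce^{-\ell/C}$, with $C$ independent of $B$, and may change between occurrences. We choose the absolute constant $B$ so large that each of the finitely many $\eta$'s is at most $1/n\le h$. We then choose $c$ so small that $h\ell J$, and in part 2 also $\kappa h\ell$, is below every absolute constant required.

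To add signed perturbations of a measure, let
$$
\Phi(x)=|x|\log(1+|x|),\qquad \mathcal N(\nu\mid\mu)=\int\Phi(d\nu/d\mu)\,d\mu.
$$
The function $\Phi$ is convex and at most $x^2$. For $a\ge0$ it satisfies $\Phi(ax)\le\max(a,a^2)\Phi(x)$. Hence $\Phi(\sum_{j\le k}x_j)\le k\sum_{j\le k}\Phi(x_j)$. By Jensen's inequality, $\mathcal N$ does not increase when both measures are pushed forward. Since $(1+x)\log(1+x)-x\asymp\Phi(x)$ for $x\ge-1$, probability measures satisfy
$$
D(\mu'\|\mu)\asymp\mathcal N(\mu'-\mu\mid\mu). \tag{5.1}
$$

We use two published results.

- *Matrix Chernoff* (Tropp, 2012). Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, with expectation $mI$. For $0<x\le1$, all its eigenvalues lie in $[(1-x)m,(1+x)m]$ except with probability at most $2d\,e^{-x^2m/(3b)}$.
- *Pajor's lemma* (Pajor, 1985). A set $\mathcal C\subseteq\{-1,1\}^k$ shatters at least $|\mathcal C|$ sets of coordinates. A set of coordinates is shattered if every sign pattern on it occurs in $\mathcal C$.

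**Step 1: Coupling one observation.** The following is done independently for each $i$. Let $\Lambda=\{f_i<1/2\}$ and $\alpha=P_i(\Lambda)$, so that $\alpha\lesssim D_i$. Draw a fair sign $\varepsilon_i$.

With probability $1/8$, call $i$ a *reserve*. Draw $A_i^+,A_i^-$ independently from $P_i$, and put
$$
U_i^\circ=A_i^{\varepsilon_i},\qquad V_i=\tfrac12\big(t_i(A_i^+)-t_i(A_i^-)\big).
$$
Flipping $\varepsilon_i$ changes $t_i(U_i^\circ)$ by $-2\varepsilon_iV_i$. If neither $A_i^+$ nor $A_i^-$ lies in $\Lambda$, call the reserve *plain* and set $U_i=U_i^\circ$. Otherwise call it *exceptional* and draw $U_i\sim Q_i$ independently.

On the reserve event, the subprobability density of $U_i$ relative to $P_i$ is
$$
g_i=\tfrac18\big[(1-\alpha)\mathbf 1_{\Lambda^c}+(2\alpha-\alpha^2)f_i\big]\le\tfrac38f_i.
$$
Hence $f_i'=\frac87(f_i-g_i)$ is the density of a distribution $Q_i'$. Using $\mathbf 1_\Lambda\le2|f_i-1|$, we get
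$$
|f_i'-1|\le2|f_i-1|+\alpha,\qquad\text{and so}\qquad D(Q_i'\|P_i)\lesssim D_i. \tag{5.2}
$$
If $i$ is not a reserve, draw $(U_i,U_i^\circ)$ from the maximal coupling of $Q_i'$ and $P_i$. Overall, $U_i\sim Q_i$ and $U_i^\circ\sim P_i$.

Let $H_i$ consist of the type of $i$, the pair $A_i^\pm$ if $i$ is a reserve, and $U_i$ unless $i$ is plain. It is independent of $\varepsilon_i$. Define
$$
\Delta_i=\mathbb E[t_i(U_i)-t_i(U_i^\circ)\mid H_i],\qquad b_i=\mathbb E\Delta_i.
$$
Plain reserves have $\Delta_i=0$, and $i$ is exceptional with probability $\lesssim D_i$. Non-reserves have $|\Delta_i|\le2\sqrt h\,(1-1/f_i'(U_i))_+$, and $(x-1)_+^2/x\lesssim\Phi(x-1)$. Therefore
$$
|\Delta_i|\le2\sqrt h,\qquad\mathbb E|\Delta_i|^2\lesssim hD_i,\qquad\sum_ib_i=0. \tag{5.3}
$$
The last identity holds because the means of $T$ match.

**Step 2: Conversion.** Independently of everything so far, give each index

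- a flag $\chi_i\sim\mathrm{Bernoulli}(2\delta)$;
- a uniform colour in $\{1,2\}$;
- a label in $\{0,\dots,J\}$, equal to $j\ge1$ with probability $1/(6k_j)$, where $k_j=\min(j^2,J)$.

Label $0$ has probability at least $1/2$. The *record* $Z_i$ consists of $H_i$ and these three variables. The *pool* is the set of reserves with $\chi_i=0$. Write $[x]_b$ for $x$ clipped to $[-b,b]$.

For each colour, start from $W=0$ and visit the indices of that colour in increasing order. At index $i$, put $\pi_i=\frac12+[W\cdot\Delta_i]_{1/2}$. Keep $U_i$ with probability $\chi_i\pi_i$, and otherwise replace it by $U_i^\circ$. Then update
$$
W\leftarrow W+(1-\chi_i\pi_i)\Delta_i-(1-\delta)b_i=W-\chi_i[W\cdot\Delta_i]_{1/2}\Delta_i+N_i,
$$
where $N_i=(1-\chi_i/2)\Delta_i-(1-\delta)b_i$ has mean zero. The final values $W^1,W^2$ are functions of the records. By (5.3),
$$
W^1+W^2=\sum_i(1-\chi_i\pi_i)\Delta_i. \tag{5.4}
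$$
Since $|\Delta_i|\le1$, an update increases $|W|^2$ by at most $2W\cdot N_i+2|N_i|^2$. Thus, for each colour $\xi$,
$$
\mathbb E|W^\xi|^2\lesssim hD,\qquad|W^\xi|\le\sum_i(|\Delta_i|+|b_i|). \tag{5.5}
$$
Let $\widetilde W$ follow the unclipped recursion $\widetilde W\leftarrow(I-\chi_i\Delta_i\Delta_i^\top)\widetilde W+N_i$, starting from $0$. It equals $W$ until the first clipping.

**Lemma 1.** *Let $\sigma=1/(C_0\sqrt h)$. At every stage, for every unit vector $v$ and every index $i_0$,*
$$
\Pr\big(|v\cdot\widetilde W|>\sigma\ \big|\ \text{colours},Z_{i_0}\big)\le\eta.
$$

*Proof.* Consider part 2 first. There $\widetilde W$ is a sum of independent terms $\Delta_i-b_i$, each of norm at most $4\sqrt h$. Also
$$
\sum_i\operatorname{Var}(v\cdot\Delta_i)\le2v^\top\Sigma_qv+2\le4\kappa.
$$
Remove the term $i_0$, whose norm is at most $\sigma/2$. Bernstein's inequality then gives the bound $2e^{-c'/(\kappa h)}\le\eta$, for an absolute $c'>0$.

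For part 1, number the visited indices $1,\dots,k$. Put $w_k=v$ and $w_{i-1}=(I-\chi_i\Delta_i\Delta_i^\top)w_i$. Then $v\cdot\widetilde W=\sum_iw_i\cdot N_i$, and $w_i$ depends only on later records. With $x_i=w_i\cdot\Delta_i$, we have $|w_{i-1}|^2\le|w_i|^2-\chi_ix_i^2$. Hence $\sum_i\chi_ix_i^2\le1$.

Set
$$
\lambda=\ell/\sigma,\qquad y_i=\lambda(1-\chi_i/2)x_i,\qquad y_i'=\tfrac\ell2\chi_ix_i^2.
$$
Then $|y_i|\le1/2$ and $0\le y_i'\le1/4$. Let $\mathbb E_i$ denote expectation given the later records. Since $\ell\delta=4\lambda^2$, we have $\mathbb E_iy_i'\ge4\mathbb E_iy_i^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E_ie^{y_i-y_i'}\le1+\mathbb E_iy_i-\mathbb E_iy_i'+2\mathbb E_iy_i^2+\tfrac12\mathbb E_iy_i'\le e^{\mathbb E_iy_i}.
$$
Now $y_i-\mathbb E_iy_i=\lambda w_i\cdot N_i$ and $\sum_iy_i'\le\ell/2$. Integrate out the records in increasing order, bounding the term $i_0$ by $|N_{i_0}|\le4\sqrt h$. This gives the conditional bound $\mathbb Ee^{\lambda v\cdot\widetilde W}\le e^{\ell/2+4\lambda\sqrt h}$. Since $\lambda\sqrt h=C_0\ell h\lesssim1$, Markov's inequality for $\pm v$ finishes the proof. $\square$

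**Step 3: Compensation.** The pool members of each colour now work to cancel the vector $W^\xi$ of the *other* colour. This arrangement provides the independence needed to apply Lemma 1. Call that vector $s_0$, and start with $s=s_0$.

A *round* consists of a set $\mathcal A$ of unused pool members and a gain $k$ with $2k\sum_{i\in\mathcal A}V_iV_i^\top\preceq I$. For $i\in\mathcal A$, put
$$
a_i=[k\,s\cdot V_i]_1,\qquad\zeta_i=\mathbf 1\{\varepsilon_i\ne\operatorname{sgn}(s\cdot V_i)\},
$$
where $\operatorname{sgn}0=1$. If $\zeta_i=1$, flip the sign of $i$ with probability $|a_i|$, independently across $i$. Then set
$$
s'=s-2\sum_{i\in\mathcal A}\zeta_ia_iV_i.
$$
Given the original signs and the records, the expected change in $T$ is $s-s'$. Given the past, the new signs are independent with means $a_i$. The condition on the gain and the inequality $a_i^2\le ka_i(s\cdot V_i)$ give
$$
|s'|^2\le|s|^2-\frac2k\sum_{i\in\mathcal A}\zeta_ia_i^2. \tag{5.6}
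$$

Each colour plays two phases.

- *Early phase.* For $j=1,\dots,J$, play its pool members of label $j$ with gain $k_j$. Omit the round if the condition on the gain fails.
- *Late phase.* Use independent uniform draws $I_1,\dots,I_n$ from $\{1,\dots,n\}$. At time $m$, if $I_m$ is an unused pool member of this colour with label $0$, play $\{I_m\}$ with gain $\ell$.

Let $s_{\rm end}$ be the final value of $s$. Let $\mathcal T_m$ be the set of label-$0$ pool members of this colour not among $I_1,\dots,I_m$.

For pool members that are never played, put $\zeta_i=\mathbf 1\{\varepsilon_i=-1\}$. Each sign is examined at most once, against a target determined beforehand. Hence the $\zeta_i$ are independent fair bits given all records and draws. Until the first clipping, $s=\Pi s_0$, where $\Pi$ is the product of the contractions $I-2k\sum_{\mathcal A}\zeta_iV_iV_i^\top$ played so far.

**Step 4: The compensation succeeds.** Let $\mathsf{Gram}$ be the event that the following hold for both colours:

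- no early round is omitted;
- every early round has $2k_j\sum_{\mathcal A}\zeta_iV_iV_i^\top\succeq c_0I$;
- $\sum_{\mathcal T_n}V_iV_i^\top\succeq c_0I$.

Let $\mathsf{Bad}$ be the event that $\mathsf{Gram}$ fails or that some clipping occurs in Step 2 or Step 3.

**Lemma 2.** *For every $i_0$ and each colour,*
$$
\Pr(\mathsf{Bad}\mid Z_{i_0})\le\eta,\qquad\mathbb E[|s_{\rm end}|^2\mid Z_{i_0}]\le\eta,\qquad\mathbb E|s_{\rm end}|^2\le\eta D,\qquad\mathbb E\sum_ia_i^2\lesssim hD.
$$

*Proof.* For a reserve, $\mathbb EV_iV_i^\top=\frac12\operatorname{Cov}_P(t_i)$. Summing over the pool members of one colour with label $j$, the matrix $2k_j\sum V_iV_i^\top$ therefore has mean $(1-2\delta)I/96$. Inserting the $\zeta_i$ halves this mean. The summands are independent, with norm at most $2Jh$. Conditioning on $Z_{i_0}$ affects only one of them. Matrix Chernoff bounds the failure probabilities by $2d\,e^{-c'/(Jh)}\le\eta$.

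For $\mathcal T_n$, replace the $n$ draws by a Poisson number of draws with mean $n$. Each index is then missed independently with probability $1/e$. The Poisson number is at least $n$ with probability at least $1/2$, so the original failure probability is at most twice the new one. Even for a uniformly random subset of $\mathcal T_n$, the mean of $\sum V_iV_i^\top$ is then a multiple of the identity, at least $(1-2\delta)I/(128e)\succeq2c_0I$. Matrix Chernoff shows that
$$
\Pr\Big(\sum_{i\in\mathcal B}V_iV_i^\top\not\succeq c_0I\ \Big|\ Z_{i_0}\Big)\le\eta\qquad\text{for a uniformly random }\mathcal B\subseteq\mathcal T_n. \tag{5.7}
$$
Hence $\mathsf{Gram}$ fails with conditional probability at most $\eta$.

A first clipping in Step 2 requires $|\widetilde W\cdot\Delta_i|>1/2$ for some $i$. Here $\Delta_i$ is independent of the current $\widetilde W$ given the colours, and $|\Delta_i|\le1/(2\sigma)$. By Lemma 1 and a union bound, this has conditional probability at most $\eta$.

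On $\mathsf{Gram}$, we have $\|\Pi\|\le(1-c_0)^j$ after $j$ early rounds, and $\|\Pi\|\le1/\ell$ throughout the late phase. Thus in every round the vector $w=k\Pi^\top V_i$ satisfies $|w|\le C_0\sqrt h=1/\sigma$. If Step 2 has no clipping, a first clipping in Step 3 requires $|w\cdot\widetilde W|>1$, where $\widetilde W$ is the final value for the other colour. Given the colours, $w$ depends only on the records of its own colour, the draws and the $\zeta$'s. It is therefore independent of $\widetilde W$. Lemma 1 and a union bound prove the first claim.

By this claim, (5.3) and (5.5),
$$
\mathbb E[|s_0|^2\mathbf 1_{\mathsf{Bad}}]\le n\sum_i\mathbb E\big[(|\Delta_i|+|b_i|)^2\mathbf 1_{\mathsf{Bad}}\big]\le\eta D. \tag{5.8}
$$
Let $\tilde s_m$ be $\Pi s_0$ after the $m$th late draw. The unclipped version of (5.6) gives
$$
\mathbb E[|\tilde s_m|^2\mid\text{past}]\le|\tilde s_{m-1}|^2-\frac\ell n\sum_{i\in\mathcal T_{m-1}}(\tilde s_{m-1}\cdot V_i)^2.
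$$
The events $\{\sum_{\mathcal T_m}V_iV_i^\top\succeq c_0I\}$ decrease in $m$. Iterating on these events yields
$$
\mathbb E[|s_{\rm end}|^2\mathbf 1_{\mathsf{Bad}^c}\mid\text{records}]\le e^{-c_0\ell}|s_0|^2.
$$
By (5.6), $|s_{\rm end}|\le|s_0|\le4n$ always. Combining these facts with (5.5) and (5.8) proves the second and third claims.

Finally, (5.6) shows that a round contributes at most $k\,\mathbb E(|s|^2-|s'|^2)$ to $\mathbb E\sum a_i^2$. The late rounds telescope. If $s_j$ denotes the value after $j$ early rounds, then
$$
\mathbb E\sum_ia_i^2\le\sum_{j=1}^Jk_j\mathbb E|s_{j-1}|^2+\ell\,\mathbb E|s_J|^2.
$$
Off $\mathsf{Bad}$ we have $|s_j|\le(1-c_0)^j|s_0|$. On $\mathsf{Bad}$ we use (5.8). The total is $\lesssim hD+\eta D\lesssim hD$. $\square$

**Step 5: The cost so far.** Let $U^\flat$ be the data after Step 3. We compare it with $U^\circ\sim P$ on a larger space. A *configuration* lists the colours, labels, draws and pool, the pairs and current signs of the pool members, and the current observations outside the pool. It determines a data vector.

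Let $O^\flat$ be the configuration after Step 3. Let $O^\circ$ be the configuration with the original signs and with $U_i^\circ$ outside the pool. The law $\widetilde P$ of $O^\circ$ maps to $P$, and it is invariant under flipping any pool sign. We claim that
$$
\mathcal K:=D\big(\operatorname{law}(O^\flat)\,\|\,\widetilde P\big)\lesssim(\delta+h)D. \tag{5.9}
$$

Apply the chain rule, first revealing the colours, labels and draws. Next reveal, index by index, either the pair of a pool member or the observation of a non-member. Finally reveal the pool signs in the order played. By convexity of the divergence, we may also condition on the earlier records, and in the last stage on all records and the earlier original signs.

At index $i$, the conditional law differs from the reference only outside the pool. The difference is $\mathbb E[\chi_i\pi_i(\mathsf d_{U_i}-\mathsf d_{U_i^\circ})]$, where $\mathsf d_u$ is the point mass at $u$. By Step 1, its density relative to $P_i$ is bounded in absolute value by
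$$
2\delta\big(|f_i'-1|+\tfrac18(2\alpha f_i+\mathbf 1_\Lambda+\alpha)\big)\lesssim\delta(|f_i-1|+\alpha).
$$
The reference measure outside the pool is a multiple of $P_i$, with factor between $7/8$ and $1$. By (5.1), this index costs $\lesssim\delta D_i$. A sign with mean $a_i$ costs at most $a_i^2$. Lemma 2 now gives (5.9).

Let $r$ be the density of $O^\flat$ relative to $\widetilde P$. Split according to whether $r\le2$, and use $\Phi(r)\le4\Phi(r-1)$ when $r>2$. For any measurable $p$ with $0\le p\le1$, this gives
$$
\int\Phi(pr)\,d\widetilde P\lesssim\mathbb E\,p(O^\flat)^2+(\sup p)\,\mathcal K. \tag{5.10}
$$

**Step 6: Making the coupling exact.** Let $\mathcal T$ be the set $\mathcal T_n$ for colour $1$. Its signs have not been used. Let $\Omega$ be the event that each of the $2d$ vectors $\pm e_1,\dots,\pm e_d$ can be written as
$$
\sum_{i\in\mathcal T}\omega_i(-\varepsilon_iV_i),\qquad\omega_i\ge0,\quad\sum_i\omega_i^2\le1/c_0.
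$$
We claim that $\Pr(\Omega^c\mid Z_{i_0})\le\eta$.

Fix the records, the draws and one such vector $e$. Let $\mathcal C\subseteq\{-1,1\}^{\mathcal T}$ be the set of sign vectors for which $e$ has no such representation. Suppose that $\mathcal B\subseteq\mathcal T$ satisfies $\Gamma:=\sum_{\mathcal B}V_iV_i^\top\succeq c_0I$. Then
$$
e=\sum_{i\in\mathcal B}u_iV_i,\qquad u_i=V_i^\top\Gamma^{-1}e,\qquad\sum_iu_i^2\le1/c_0.
$$
No member of $\mathcal C$ has the pattern $(-\operatorname{sgn}u_i)_{i\in\mathcal B}$, so $\mathcal B$ is not shattered. By Pajor's lemma, $|\mathcal C|/2^{|\mathcal T|}$ is at most the fraction of subsets $\mathcal B$ with $\Gamma\not\succeq c_0I$. Now (5.7) and a union bound prove the claim.

Let $\mathcal F$ be the $\sigma$-field generated by the records, the draws and the signs of the plain reserves. The original data $U$ are $\mathcal F$-measurable. Let $\rho$ be the conditional expectation, given $\mathcal F$, of the sum of the two vectors $s_{\rm end}$. By (5.4) and the description of a round,
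$$
\mathbb E[T(U^\flat)\mid\mathcal F]=T(U)-\rho.
$$
Lemma 2 gives $\mathbb E|\rho|^2\le\eta D$ and $\mathbb E[|\rho|^2\mid Z_{i_0}]\le\eta$. Put
$$
g=\Pr(\Omega\mid\mathcal F),\qquad F=\{g<1/2\}\cup\{|\rho|>n^{-4}\}\in\mathcal F.
$$
Markov's inequality gives $\Pr(F\mid Z_{i_0})\le\eta$. Define the output $U'$ as follows.

- On $F$, put $U'=U$.
- On $F^c\cap\Omega^c$, put $U'=U^\flat$.
- On $F^c\cap\Omega$, write $\rho/g=\sum_{\mathcal T}\omega_i(-2\varepsilon_iV_i)$ with $\omega_i\ge0$ and $\sum_i\omega_i\lesssim n|\rho|$. This is possible by the definition of $\Omega$, since $d\le n$. Modify $U^\flat$ by flipping at most one sign, choosing $i$ with probability $\omega_i$.

On $F^c$, the last modification has conditional mean $\rho$ given $\mathcal F$. Thus $\mathbb E[T(U')\mid\mathcal F]=T(U)$ both on $F$ and on $F^c$, and (2.1) holds.

**Step 7: The cost of exactness.** The law $R$ of $U'$ satisfies
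$$
R-P=(\operatorname{law}(U^\flat)-P)+\nu_{\rm flip}+\mathbb E[\mathbf 1_F(\mathsf d_U-\mathsf d_{U^\flat})],
$$
where $\nu_{\rm flip}$ is the change caused by the last flip. We bound $\mathcal N(\cdot\mid P)$ for each piece. The first piece costs $\lesssim\mathcal K$.

*The last flip.* Let $p(o)\lesssim n^{-3}$ be the probability of this flip given $O^\flat=o$. On configurations, the absolute density of the change is at most $pr$ plus its $n$ images under single sign flips. By the invariance of $\widetilde P$ and (5.10), the cost is at most
$$
(n+1)^2\int\Phi(pr)\,d\widetilde P\lesssim n^4\,\mathbb E|\rho|^2+\mathcal K\le\eta D+\mathcal K.
$$

For the last piece, let $F_0$ be the event that $\Omega$ fails and no pool member is exceptional. When no pool member is exceptional, $g=\mathbf 1_\Omega$. Hence $F_0\subseteq F$. Put $F_1=F\setminus F_0$.

*The event $F_1$.* On this event, either $|\rho|>n^{-4}$ or some index is exceptional. Therefore
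$$
\Pr(F_1)\le n^8\,\mathbb E|\rho|^2+\sum_i\Pr(F,\ i\text{ exceptional})\le\eta D.
$$
Apply (5.10) with $p=\Pr(F_1\mid O^\flat)$. It shows that $\mathbb E[\mathbf 1_{F_1}\mathsf d_{U^\flat}]$ costs $\lesssim\eta D+\mathcal K$.

The measure $\mathbb E[\mathbf 1_{F_1}\mathsf d_U]$ has density at most $\prod_if_i$. Its cost is thus at most
$$
\mathbb E\Big[\mathbf 1_{F_1}\log\Big(1+\prod_if_i(U_i)\Big)\Big]\le(n+1)\Pr(F_1)+\sum_i\mathbb E\big[\mathbf 1_F\log^+(f_i(U_i)/2)\big].
$$
The observation $U_i$ is determined by $(Z_i,\varepsilon_i)$, and $\Pr(F\mid Z_i,\varepsilon_i)\le2\Pr(F\mid Z_i)\le\eta$. Also $\mathbb E_Q\log^+(f_i/2)\lesssim D_i$. The display is therefore at most $\eta D$.

*The event $F_0$.* Let $O^Q$ be $O^\circ$ with $U_i$ in place of $U_i^\circ$ outside the pool. On $F_0$, this configuration determines the data $U$. The event $F_0$ depends only on the colours, labels, draws, pool, pool pairs and signs in $\mathcal T$. These are common to $O^Q$, $O^\circ$ and $O^\flat$. Hence $\mathbb E[\mathbf 1_{F_0}(\mathsf d_U-\mathsf d_{U^\flat})]$ is the image of
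$$
\mathbf 1_{F_0}\big(\operatorname{law}(O^Q)-\widetilde P\big)-\mathbf 1_{F_0}\big(\operatorname{law}(O^\flat)-\widetilde P\big).
$$
The second term costs $\lesssim\mathcal K$. For the first, condition on everything in the configuration except the observations outside the pool. Under $O^Q$ these observations are independent, and the $i$th has a law that is a mixture of $Q_i$ and $Q_i'$. Under $O^\circ$ it has law $P_i$. By (5.1) and (5.2), the cost is $\lesssim\Pr(F_0)D\le\eta D$.

We have written $R-P$ as a sum of a bounded number of pieces. By (5.1) and (5.9),
$$
D(R\|P)\lesssim\mathcal K+\eta D\lesssim(\delta+h)D.
$$
Since $\delta=4C_0^2Bh\log n$ in part 1 and $\delta=0$ in part 2, the theorem follows. $\square$

## 6 Conclusion and Future Work

For independent observations with bounded sufficient statistics, low leverage is enough to recover almost all the e-power of the simple case. This holds at finite sample sizes and for every product alternative in the setting of Section 1.3. The covariance ordering matters for exact equality $G=D$, but it is not needed for near-equality.

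Our result concerns attainable e-power. The constants are large, and we have not given an efficient way to evaluate the e-variable of Proposition 1. Finding one is the main practical question left open. It is also open whether the factor $\log\log n$ in the hypothesis, or the factor $\log n$ in part 1, can be removed. Finally, our regression results concern fixed designs. Covariates chosen in response to earlier outcomes would require a different coupling.

## Appendix A Details for Section 4

### A.1 Proof of Corollary 3

In this proof, constants may depend on the family and on $K$. Since $H\ge1/n$, we may assume that $n$ is large. Let $\vartheta,\vartheta'\in K^n$ be the natural parameters under $P$ and $Q$. Then $D\asymp|\vartheta'-\vartheta|^2$.

Choose a compact interval $K'$ in the interior of the natural parameter space, with $K$ in its interior. Let $\psi_0$ be the log-partition function of the family, and let $\tilde\psi$ be that of the family restricted to $|y|\le A\log n$. The tails are uniformly exponential on $K'$. Hence, for a large constant $A$, the functions $\psi_0$ and $\tilde\psi$ and their first two derivatives differ by at most $n^{-3}$ on $K'$.

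Let $E=\{\max_i|Y_i|\le A\log n\}$, so that $Q(E)\ge1-n^{-2}$. Conditioning on $E$ preserves independence and natural parameters. Writing the divergences as integrals of second derivatives gives
$$
D\big(Q(\cdot\mid E)\,\|\,P(\cdot\mid E)\big)\ge(1-O(n^{-3}))D.
$$
The projection of $Q(\cdot\mid E)$ onto the restricted null has parameters $\vartheta+u$. Here $u$ minimizes
$$
\sum_i\big[\tilde\psi(\vartheta_i+u_i)-\tilde\psi'(\vartheta_i')u_i\big]
$$
over the column space of the design. The original means match, so the gradient at zero within this space has norm at most $n^{-3}|\vartheta'-\vartheta|=O(n^{-5/2})$. The objective is convex, and strongly convex while the parameters stay in $K'$. Thus the minimizer exists, has parameters in $K'$, and lowers the divergence by only $O(n^{-6})D$.

At this projection, $h=O(H\log^2n)$ and $\kappa=O(1)$. Part 2 of Theorem 1 gives an e-variable for the restricted problem with e-power at least $(1-O(H\log^2n))D$. Extend it by the value $1$ outside $E$. The extension is an e-variable for the original null, and its e-power is multiplied by $Q(E)$. Since $n^{-2}\le H$, the claim follows. $\square$

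### A.2 Proof of Proposition 2

**Part 1.** Take the sample space $\{0,\pm e_1,\dots,\pm e_d\}$, with $t(u)=u$. Let $P_1(0)=1/2$ and $P_1(\pm e_j)=1/(4d)$. Let $Q_1$ be uniform on the nonzero points. Then $M=2d$, $\Sigma_q=2\Sigma_p$ and $D_1=\log2$.

Put $m=n/d\ge1$ and $b^2=1/(4m)$. Let $\bar P$ be the mixture in which the $\beta_j$ are independent and uniform on $\{-b,b\}$. On the support of this prior, $\psi(\beta)\le\frac n2(\cosh b-1)$. Under $Q$, we have $\mathbb ET_j^2=m$ and $\mathbb ET_j^4\le4m^2$. Use $\log\cosh x\ge x^2/2-x^4/12$ and $\cosh b-1\le b^2/2+b^4/12$. Then (1.1) gives
$$
nD_1-G_n\ge\mathbb E_Q\log\frac{d\bar P}{dP}\ge d\Big(\frac{mb^2}4-\frac{m^2b^4}3-\frac{mb^4}{24}\Big)\ge\frac d{32}\ge\frac M{50}D_1.
$$

**Part 2.** Take $d=4^m$ groups of $m$ bits, with covariate $e_j$ in group $j$. Add one bit $Y_0$ with covariate $\tau(1,\dots,1)$, where $0<\tau\le2^{-m}$. There are no offsets, and $P$ is uniform. Under $Q$, the bit $Y_0$ has success probability $3/4$, and all other bits have success probability $1/2-\tau/(4m)$.

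The means of $T$ match, and $\Sigma_q\preceq\Sigma_p$. The divergence $D$ is bounded below by a positive constant. Also $h\le1/m$ and $n=m4^m+1$, so $h\log n\le2$ for large $m$.

Choose $j$ uniformly. Let $\beta=xe_j$ with probability $3/4$, and $\beta=-xe_j$ otherwise. As $x\to\infty$, this mixture converges to a distribution $\bar P$ that does not depend on $\tau$. Under $\bar P$, the bit $Y_0$ is Bernoulli$(3/4)$, one random group copies $Y_0$, and the remaining bits are fair. The sample space is finite, so (1.1) also holds for limits of mixtures.

Let $Q^0$ be the limit of $Q$ as $\tau\to0$. The ratio $L=d\bar P/dQ^0$ equals $2^m/d$ times the number of groups whose bits all equal $Y_0$. Under $Q^0$, it has mean one and variance at most $2^{-m}$. Since $dP/dQ^0\ge2/3$, for $0<\gamma<1$ we have
$$
D\big(Q^0\,\|\,(1-\gamma)\bar P+\gamma P\big)\le-\mathbb E_{Q^0}\log\big((1-\gamma)L+2\gamma/3\big).
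$$
The integrand $-\log((1-\gamma)L+2\gamma/3)$ is bounded above, and $L\to1$ in probability. Hence the limit superior as $m\to\infty$ is at most $-\log(1-\gamma/3)$. Choose $\gamma$ small, then $m$ large, and then $\tau$ small. By continuity and (1.1), $G\le\epsilon D$.

**Part 3.** For large $k$, put
$$
\gamma=e^{-k},\qquad a=\frac{1-\gamma k}{1-\gamma},\qquad Q_1=(1-\gamma)\mathrm{Poi}(a)+\gamma\,\mathrm{Poi}(k).
$$
This distribution has mean one. The event $\{Y\ge k/2\}$ has probability at least $\gamma/2$ under $Q_1$, and at most $e^{-(k/4)\log k}$ under $\mathrm{Poi}(1)$. Data processing gives $D_1\gtrsim\gamma k\log k$.

Now take
$$
\bar P=(1-\gamma)^n\,\mathrm{Poi}(a)^{\otimes n}+\big(1-(1-\gamma)^n\big)\mathrm{Poi}(k)^{\otimes n}.
$$
Expand $Q_1^{\otimes n}$ as a mixture of products. Match the component $\mathrm{Poi}(a)^{\otimes n}$ with itself, and every other component with $\mathrm{Poi}(k)^{\otimes n}$. Since $D(\mathrm{Poi}(a)\|\mathrm{Poi}(k))\le k$, joint convexity and (1.1) give $G_n\le n^2\gamma k$. Thus $G_n/(nD_1)\lesssim n/\log k$, which tends to zero as $k\to\infty$. $\square$
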